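# OPTIMAL ENTROPY BOUNDS FOR WORST CASE PREDICTION UNDER LOG LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax regret of sequential probability assignment against a nonparametric family of experts. The known metric entropy bounds give at best its order of growth. We find the optimal bound in terms of Hellinger entropy, including the leading constant, and prove it for memoryless experts and for experts with fading memory. The proof uses a comparison inequality that holds for experts with arbitrary memory. This inequality also gives the first order regret of individual families with fading memory.

## 1. Introduction.

A forecaster, a data compressor and a gambler can all be judged by the logarithm of the probability they gave to the observed sequence. If nothing is assumed about the sequence, it is natural to compare this score with that of the best member of a family of experts. The smallest shortfall that can be guaranteed over $n$ rounds is the minimax regret $R_n$. For smooth parametric families it is known very precisely [1].

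Opper and Haussler [2] treated infinite dimensional families of memoryless experts. In terms of the entropy $\mathcal K$ of the log densities in the supremum norm, they proved
$$R_n\le \mathcal K(\epsilon)+A\sqrt n\int_0^\epsilon\sqrt{\mathcal K(\delta)}\,d\delta+8n\epsilon^2. \tag{1}$$
Cesa-Bianchi and Lugosi [3] extended this to experts that use the past, and Grünwald and Mehta [4] to entropies of $L_2$ type. Sequential covers, which allow probabilities near zero, are used in [5] and, with a Hellinger type distance, by Jia, Polyanskiy and Rakhlin [6]. For Gaussian location families, Mourtada [7] characterized the regret by metric quantities up to universal constants. Several of these results need weaker assumptions than ours, but all of these entropy bounds leave a constant or logarithmic factor undetermined.

We determine that factor for families with $\mathcal K(\epsilon)=O(\epsilon^{-\alpha})$, $0<\alpha<2$, which is the whole polynomial range in which (1) is finite. If the Hellinger entropy is at most $H$, the optimal bound is, to first order,
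$$G_n=\int_1^\infty\inf_{\epsilon>0}\{H(\epsilon)+\beta^2n\epsilon^2\}\,\frac{d\beta}{\beta^2}. \tag{2}$$
For $H(\epsilon)=c\epsilon^{-\alpha}$ this equals $\frac{2+\alpha}{2-\alpha}\inf_\epsilon\{c\epsilon^{-\alpha}+n\epsilon^2\}$. Memoryless families come arbitrarily close to this bound, and fading memory does not increase it. We also compute the exact leading term for a family of binary predictors with infinite memory.

Several ideas are borrowed. The Gaussian game and its contraction principle come from [7], and the passage from root densities to white noise is familiar from Nussbaum's equivalence theorem [8]. Gaussian approximation through a smoothed maximum is used in [9]. Our smoothing has one temperature per scale, as do chained exponential weights [10]. Differentiation in the noise level is in the spirit of [11], and the extremal family is modelled on Derrida's generalized random energy model [12].

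## 2. Notation.

Let $\nu$ be a $\sigma$-finite measure on $Y$. A *history* is a finite, possibly empty, string $u$ over $Y$. An expert $\theta\in\Theta$ assigns to each history a strictly positive probability density $p_\theta(\cdot|u)$, jointly measurable in its arguments. It is *memoryless* if this density does not depend on $u$. Put $p_\theta(y^n)=\prod_t p_\theta(y_t|y^{t-1})$ and
$$D_\infty(\theta,\theta')=\sup_{u,y}\Big|\log\frac{p_\theta(y|u)}{p_{\theta'}(y|u)}\Big|,\qquad D_H(\theta,\theta'|u)=\Big\|\sqrt{p_\theta(\cdot|u)}-\sqrt{p_{\theta'}(\cdot|u)}\Big\|_{L_2(\nu)}.$$
Let $D_H(\theta,\theta')=\sup_uD_H(\theta,\theta'|u)$. Since $|\sqrt a-\sqrt b|\le\frac14(\sqrt a+\sqrt b)|\log (a/b)|$, we have $2D_H\le D_\infty$.

As in [2], the entropy $\mathcal K(\epsilon,D)$ is the logarithm of the least number of sets of $D$-diameter at most $\epsilon$ that partition $\Theta$. The same definition applies to subsets of a Hilbert space. We write $I(\epsilon,D)=\int_0^\epsilon\sqrt{\mathcal K(\delta,D)}\,d\delta$ and assume throughout that $I(1,D_\infty)<\infty$. In particular, suprema over $\Theta$ reduce to countable ones. The letters $A$ and $C$ denote universal constants.

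## 3. Two prediction games.

A learner's strategy is a density $q$ on $Y^n$. By Shtarkov's theorem [13],
$$R_n=\inf_q\sup_{y^n,\theta}\log\frac{p_\theta(y^n)}{q(y^n)}=\log\int\sup_\theta p_\theta(y^n)\,d\nu^n.$$
In the second game the experts are the normal laws $N(b,\mathrm{Id})$, with $b$ in a finite set $B\subset\mathbb R^d$. For a standard normal vector $Z$, its value is
$$\mathcal W(B)=\log\mathbb E\max_{b\in B}e^{\langle b,Z\rangle-\|b\|^2/2}=\log\int e^{-\operatorname{dist}(z,B)^2/2}\frac{dz}{(2\pi)^{d/2}}. \tag{3}$$
For a subset of a Hilbert space, take the supremum over its finite subsets. In both games the value of a union of $N$ families exceeds the largest of their values by at most $\log N$. We call this the *union bound*.

LEMMA 1.

(a) *If $B'$ is a 1-Lipschitz image of $B$, then $\mathcal W(B')\le\mathcal W(B)$.*

(b) $\mathcal W(B\times B')=\mathcal W(B)+\mathcal W(B')$.

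(c) *For convex weights, $\mathcal W(\sum_j\lambda_jB_j)\ge\sum_j\lambda_j\mathcal W(B_j)$. In particular, $\mathcal W(\lambda B)\le\lambda\mathcal W(B)$ for $\lambda\ge1$.*

(d) $\sqrt{\mathcal W(B+B')}\le\sqrt{\mathcal W(B)}+\sqrt{\mathcal W(B')}$.

Proof: Part (a) is Theorem 1.2 of [7], and (b) follows from independence. Part (c) is the Prékopa–Leindler inequality applied to the integral in (3); see also Section 5 of [7]. For its second statement, take one of two sets to be $\{0\}$.

For (d), use $\|b+b'\|^2\le(1+s)\|b\|^2+(1+1/s)\|b'\|^2$. By (a)–(c), this gives $\mathcal W(B+B')\le(1+s)\mathcal W(B)+(1+1/s)\mathcal W(B')$. Now minimize over $s>0$. □

## 4. Upper Bound on the Minimax Regret.

DEFINITION 1. *The family has* fading memory *if there are $c<\infty$ and $\rho<1$ such that $|\log p_\theta(y|u)-\log p_\theta(y|u')|\le c\rho^j$ for all $\theta$, $y$ and $j\ge0$, whenever $u$ and $u'$ end in the same $j$ symbols.*

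This includes memoryless families, and Markov families of any fixed order whose densities lie between two positive constants.

DEFINITION 2. *For a metric $D$ on $\Theta$, let*
$$\Delta_n(D)=\inf_{0<\epsilon\le1}\Big\{\int_0^1\sqrt{\frac{\mathcal K(\delta\vee\epsilon,D)}{\delta}}\,d\delta+\big(\sqrt n\,I(\epsilon,D)\big)^{1/2}\Big\},$$
$$U_t(D)=\inf_{\epsilon>0}\{\mathcal K(\epsilon,D)+\sqrt t\,I(\epsilon,D)\}.$$

Suppose $\mathcal K(\delta,D)=O(\delta^{-\alpha})$ with $0<\alpha<2$. Then $U_t=O(t^{\alpha/(2+\alpha)})$. The choice $\epsilon=n^{-1/\alpha}$ shows that $\Delta_n^2$ is $O(1)$ for $\alpha<1$, $O(\log^2n)$ for $\alpha=1$, and $O(n^{1-1/\alpha})$ for $\alpha>1$. In each case it is smaller than $n^{\alpha/(2+\alpha)}$ by a power of $n$.

THEOREM 1. *Let $H$ be a finite nonincreasing function with $\mathcal K(\epsilon,D_H)\le H(\epsilon)$ for all $\epsilon>0$, and define $G_n$ by (2). If the experts are memoryless, then for every $n\geq 1$,*
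$$\sqrt{R_n}\le\sqrt{G_n}+A\,\Delta_n(D_\infty). \tag{4}$$
*If $H(\delta)$ and $\mathcal K(\delta,D_\infty)$ are $O(\delta^{-\alpha})$ with $0<\alpha<2$, then*
$$R_n\le G_n+o\big(n^{\alpha/(2+\alpha)}\big) \tag{5}$$
*in each of the following cases:*

(i) *the family has fading memory;*

(ii) *the memory is arbitrary, and the partitions witnessing $\mathcal K(\epsilon,D_H)\le H(\epsilon)$ can be chosen nested in $\epsilon$.*

We prove the theorem in several steps, beginning with the Gaussian game.

LEMMA 2. *Let $B$ be a subset of a Hilbert space with entropy at most $H$. Then for all $t,\epsilon>0$,*
$$\mathcal W(2\sqrt t\,B)\le G_t\le H(\epsilon)+4\sqrt t\int_0^\epsilon\sqrt{H(\delta)}\,d\delta. \tag{6}$$

Proof: We may take $B$ finite. Put $B_\beta=2\beta\sqrt t\,B$ and $w(\beta)=\mathcal W(B_\beta)$. Let $\hat b(z)$ be the point of $B_\beta$ nearest to $z$, which is unique almost everywhere. Let $\mu$ be the probability measure with density $\exp(\langle\hat b,z\rangle-\|\hat b\|^2/2-w(\beta))$ relative to the standard normal law. For any map $b\mapsto c(b)$, differentiation under the integral gives
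$$\frac{d}{ds}\Big|_{s=0}\mathcal W\big(\{b+s\,c(b):b\in B_\beta\}\big)=\mathbb E_\mu\langle c(\hat b),z-\hat b\rangle. \tag{7}$$
In particular, $\beta w'(\beta)=\mathbb E_\mu\langle\hat b,z-\hat b\rangle$.

By Jung's theorem, a Euclidean set of diameter $d$ lies in a ball of radius $d/\sqrt2$. So $B_\beta$ is covered by at most $e^{H(\epsilon)}$ balls of radius $\sqrt{2t}\,\beta\epsilon$. Let $c(b)$ be a centre nearest to $b$. Adding the two inequalities that express nearness at $b$ and at $b'$ gives $\langle c(b)-c(b'),b-b'\rangle\ge0$. Hence $b\mapsto b+s\,c(b)$ does not decrease distances when $s\ge0$. By Lemma 1(a), the quantity (7) is nonnegative for this map.

Write $\hat c=c(\hat b)$. The function $e^{\langle\hat c,z\rangle-\|\hat c\|^2/2}$ has Gaussian mean at most the number of centres. Apply Jensen's inequality under $\mu$ to the logarithm of its ratio to the density of $\mu$. This gives
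$$w(\beta)\le H(\epsilon)+\mathbb E_\mu\langle\hat b-\hat c,z-\hat b\rangle+\tfrac12\mathbb E_\mu\|\hat b-\hat c\|^2\le H(\epsilon)+\beta w'(\beta)+\beta^2t\epsilon^2.$$
Thus $-(w(\beta)/\beta)'\le\beta^{-2}\inf_\epsilon\{H(\epsilon)+\beta^2t\epsilon^2\}$. Since $w$ is locally Lipschitz and bounded by $\log|B|$, integration over $[1,\infty)$ proves the first inequality.

For the second, let $\epsilon_\beta=\inf\{\delta:H(\delta)\le\beta^2t\delta^2\}$. The infimum in the definition of $G_t$ is at most $H(\epsilon)+2\beta^2t(\epsilon\wedge\epsilon_\beta)^2$. Moreover, $\epsilon_\beta>\delta$ implies $\beta<\sqrt{H(\delta)/(t\delta^2)}$. Therefore
$$2t\int_0^\infty(\epsilon\wedge\epsilon_\beta)^2\,d\beta\le2t\int_0^\epsilon2\delta\sqrt{\frac{H(\delta)}{t\delta^2}}\,d\delta=4\sqrt t\int_0^\epsilon\sqrt{H(\delta)}\,d\delta.\qquad\square$$

The next result links the two games without losing a constant factor. It places no restriction on memory.

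THEOREM 2. *Let $D\ge D_\infty$ be a metric on $\Theta$ with $I(1,D)<\infty$. Let $g$ map $\Theta$ into a Hilbert space with $\|g_\theta-g_{\theta'}\|\le D(\theta,\theta')$, and let $0\le\tau\le1$. Put $W=\mathcal W(\sqrt n\,g(\Theta))$ and fix one of the two signs. If*
$$\pm\big(4D_H^2(\theta,\theta'|u)-\|g_\theta-g_{\theta'}\|^2\big)\le\tau D^2(\theta,\theta')\quad\text{for all }u,\theta,\theta',$$
*then, with the same sign,*
$$\pm\big(\sqrt{R_n}-\sqrt W\big)\le A\big(\Delta_n(D)+\sqrt{U_{\tau n}(D)}\big).$$

For the proof, let $\Theta$ first be finite, and regard $x\in\mathbb R^\Theta$ as the vector of current log likelihoods. One round of each game acts on nonnegative functions by
$$T_uf(x)=\int f\big(x+(\log p_i(y|u))_i\big)\,d\nu(y),\qquad P_vf(x)=\mathbb Ef\big(x+(\langle v_i,Z\rangle-\tfrac12\|v_i\|^2)_i\big),$$
where $v$ maps $\Theta$ into a Hilbert space. These operators are convolutions with positive measures, so they commute and preserve order. Also $P_v^n=P_{\sqrt n v}$. Put $h^u_i=2\sqrt{p_i(\cdot|u)}$.

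LEMMA 3. *Let $\Pi_0=\{\Theta\},\Pi_1,\dots,\Pi_l$, $l\ge1$, be successively finer partitions ending in singletons. Let $\epsilon_0\ge\dots\ge\epsilon_{l-1}$ bound the $D_\infty$-diameters of their cells. Let $2\le\beta_0\le\dots\le\beta_{l-1}$ satisfy $\sum_k\beta_k\epsilon_k\le\eta\le\frac14$, and put $\Lambda=\sum_k\beta_k^{-1}\log|\Pi_{k+1}|$.*

*There are functions $\Phi$ and $w_{ij}\ge0$ on $\mathbb R^\Theta$ such that $e^{\max x}\le\Phi(x)\le e^{\Lambda+\max x}$ and, with $\Psi_v=\sum_{i,j}w_{ij}\|v_i-v_j\|^2$,*
$$T_u\Phi-\Phi=(1+O(\eta))\Psi_{h^u},\qquad P_v\Phi-\Phi=(1+O(\eta))\Psi_v,\qquad T_u\Psi_v=(1+O(\eta))\Psi_v.$$
*These relations hold pointwise, with universal constants, for every $u$ and every $v$ that maps each cell of $\Pi_k$, $k<l$, to a set of diameter at most $4\epsilon_k$.*

The proof is deferred to the appendix.

Proof of Theorem 2: All entropies refer to $D$.

*Step 1: a tree.* Let $\Theta$ be finite with at least two points, and put $\epsilon_k=2^{-k}$. Choose $\epsilon_k/4$-nets of size at most $e^{\mathcal K(\epsilon_k/4)}$. For large $k$ they equal $\Theta$. Attach each point of net $k+1$ to a nearest point of net $k$, and let $\Pi_k$ group the points of $\Theta$ with the same ancestor in net $k$. These partitions are nested, and the cells of $\Pi_k$ have diameter at most $\epsilon_k$.

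Let $0<\eta\le\eta_0$, where $\eta_0$ is a small universal constant. Set
$$K_k=\mathcal K(\epsilon_k/8)\ge\log|\Pi_{k+1}|,\qquad S=\sum_{k\ge0}\sqrt{\epsilon_kK_k},\qquad\beta_k=\frac\eta S\sqrt{\frac{K_k}{\epsilon_k}}.$$
Then $S\le C\int_0^1\sqrt{\mathcal K(\delta)/\delta}\,d\delta$, the $\beta_k$ are nondecreasing and unbounded, and $\sum_k\beta_k\epsilon_k=\eta$. Let $k_0\ge1$ be the first index with $\beta_{k_0}\ge2$. From $K_k=\beta_k(S/\eta)\sqrt{\epsilon_kK_k}$ we obtain
$$\log|\Pi_{k_0}|\le K_{k_0-1}\le 2S^2/\eta,\qquad\sum_{k\ge k_0}K_k/\beta_k\le S^2/\eta.$$

*Step 2: one cell.* Restrict both games to a cell of $\Pi_{k_0}$. Lemma 3 applies there with $\Lambda\le S^2/\eta$. Take orthonormal vectors $\xi_{k,B}$, indexed by $k\ge k_0$ and $B\in\Pi_{k+1}$, and put
$$v_i=\sqrt{\tau/2}\sum_{k\ge k_0}\epsilon_k\,\xi_{k,\Pi_{k+1}(i)}.$$
If $k$ is the last level at which $i$ and $j$ share a cell, then
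$$\tau D^2(i,j)\le\|v_i-v_j\|^2=\tfrac43\tau\epsilon_k^2.$$
The image of $v$ thus has entropy at most $\mathcal K(\delta/16)$ at scale $\sqrt\tau\,\delta$. By Lemma 2, $V:=\mathcal W(\{\sqrt n\,v_i\})\le CU_{\tau n}$.

For the upper sign, the hypothesis gives $\Psi_{h^u}\le\Psi_g+\Psi_v$. By Lemma 3, $T_u\Phi\le P_{g^+}\Phi$ for every $u$, where $g^+=(1+C\eta)(g\oplus v)$. Since the operators commute, the numbers
$$\int (P_{g^+}^{n-t}\Phi)\big((\log p_i(y^t))_i\big)\,d\nu^t,\qquad t=0,\dots,n,$$
are nonincreasing in $t$. Comparing the two ends and using Lemma 1 gives $R_n\le\Lambda+(1+C\eta)(W+V)$.

For the lower sign, $\Psi_g\le\Psi_{h^u}+\Psi_v$. The three relations of Lemma 3 give $P_{g^-}\Phi\le T_uP_v\Phi$, where $g^-=(1-C\eta)g$. Hence the numbers
$$\int (P_{g^-}^{n-t}P_v^t\Phi)\big((\log p_i(y^t))_i\big)\,d\nu^t$$
are nondecreasing. As $P_v^n\Phi(x)\le e^{\Lambda+V+\max x}$, we get $(1-C\eta)W\le R_n+\Lambda+V$.

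*Step 3: finite families.* The union bound over $\Pi_{k_0}$ now gives, for the whole family,
$$\pm(R_n-W)\le C(\eta W+S^2/\eta+U_{\tau n}).$$
Take $\eta=\min(\eta_0,S/\sqrt W)$ and put $X=S+\sqrt{U_{\tau n}}$. The right side is at most $C(X\sqrt W+X^2)$. Use $|\sqrt{R_n}-\sqrt W|\le|R_n-W|/\sqrt W$ if $W\ge X^2$, and $|\sqrt{R_n}-\sqrt W|\le|R_n-W|^{1/2}$ otherwise. This yields
$$\pm(\sqrt{R_n}-\sqrt W)\le C\int_0^1\sqrt{\mathcal K(\delta)/\delta}\,d\delta+C\sqrt{U_{\tau n}}. \tag{8}$$

*Step 4: general families.* Fix $\epsilon\le1$ and let $I=I(\epsilon,D)$, which is positive unless $\Theta$ is a single point. Put $\epsilon'=\min(\epsilon,I/\sqrt n)$. Keep one representative from each cell of an optimal partition at scale $\epsilon'$. This lowers $R_n$ by at most $n\epsilon'\le\sqrt nI$.

The differences between the $g_\theta$ and their representatives form a set of diameter at most $2\epsilon'$ and entropy at most $2\mathcal K(\delta/2)$. By Lemmas 1(d) and 2, $\sqrt W$ is lowered by at most $C(\sqrt nI)^{1/2}$.

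The representatives have entropy at most $\mathcal K(\delta\vee\epsilon')$, so (8) finishes the proof if $\epsilon'=\epsilon$. Otherwise, $\sqrt{\mathcal K(\delta)}\le I/\delta$ for $\delta\le\epsilon$ gives
$$\int_0^\epsilon\sqrt{\mathcal K(\delta\vee\epsilon')/\delta}\,d\delta\le4I/\sqrt{\epsilon'}=4(\sqrt nI)^{1/2},$$
and (8) again suffices. □

For experts with memory, the Hellinger distances in a single round may depend strongly on the history. Under fading memory, those of a long block depend on it only weakly.

THEOREM 3. *Suppose the family has fading memory and $\mathcal K(\delta,D_\infty)=O(\delta^{-\alpha})$, $0<\alpha<2$. Let $m=\lceil\log^2n\rceil$ and*
$$B_n=\big\{2\sqrt{n/m}\,\sqrt{p_\theta(y^m)}:\theta\in\Theta\big\}\subset L_2(\nu^m).$$
*Then $R_n=\mathcal W(B_n)+o(n^{\alpha/(2+\alpha)})$.*

Proof: Show each expert only the last $k$ symbols of the history, where $k$ is a sufficiently large multiple of $\log n$. This preserves Definition 1, does not increase $D_\infty$, and changes $R_n$ by at most $nc\rho^k=o(1)$. The changes in the vectors $2\sqrt{p_\theta(y^m)}$ have norm at most $mc\rho^k$ and are $2m$-Lipschitz in $D_\infty$. By Lemmas 1(d) and 2, $\sqrt{\mathcal W(B_n)}$ also changes by $o(1)$. We may therefore work with the truncated experts.

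Fix $\theta,\theta'$ and write $\sqrt{p_\theta(y|u)p_{\theta'}(y|u)}=a(u)\tilde p(y|u)$, where $a(u)=1-\frac12D_H^2(\theta,\theta'|u)$ and $\tilde p(\cdot|u)$ is a density. The Hellinger distance $D_{H,m}$ between the two laws of the next $m$ symbols satisfies
$$1-\tfrac12D_{H,m}^2(\theta,\theta'|u)=\tilde{\mathbb E}\prod_{t=0}^{m-1}a(uy^t), \tag{9}$$
with the symbols drawn from $\tilde p$.

The kernel $\tilde p$ satisfies Definition 1 with $2c$ in place of $c$. Run it from two histories, coupling each step maximally. From any position, the next $k$ symbols agree with probability at least $e^{-2c/(1-\rho)}$, and then the runs agree forever. So the expected number of factors in (9) that differ between the runs is $O(k)$. Each such difference is at most $D_\infty^2/8$, and all factors lie in $[0,1]$. Hence $D_{H,m}^2(\theta,\theta'|u)$ varies with $u$ by at most $O(k)D_\infty^2(\theta,\theta')$.

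Apply Theorem 2, with both signs, to $N=\lfloor n/m\rfloor$ rounds on the alphabet $Y^m$. Take $g_\theta=2\sqrt{p_\theta(y^m)}$, $D=mD_\infty$ and $\tau=O(k/m^2)$. Then
$$U_{\tau N}(D)=U_{\tau Nm^2}(D_\infty)=O\big((kn/m)^{\alpha/(2+\alpha)}\big)=o\big(n^{\alpha/(2+\alpha)}\big).$$
The bounds on $\Delta_N^2$ stated after Definition 2 acquire only a factor $m^\alpha$, so this term is also $o(n^{\alpha/(2+\alpha)})$. The incomplete last block changes $R_n$ by $O(m)$, and $\mathcal W$ by a factor $1+o(1)$. Finally, Theorem 2 for single symbols, with $g=0$ and $\tau=1$, gives $R_n=O(n^{\alpha/(2+\alpha)})$. Squaring completes the proof. □

Proof of Theorem 1: For (4), use Theorem 2 with $g_\theta=2\sqrt{p_\theta}$ and $\tau=0$, followed by Lemma 2.

In case (i), identity (9), which holds for any experts, gives $D_{H,m}^2\le mD_H^2$. So $B_n/(2\sqrt n)$ has entropy at most $H$, and (5) follows from Theorem 3 and Lemma 2.

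In case (ii), we may take the partitions to be trivial for $\epsilon\ge\sqrt2$. Let $d(\theta,\theta')$ be the infimum of the scales at which $\theta$ and $\theta'$ share a cell. Then $d\ge D_H$, $\mathcal K(\cdot,d)\le H$, and
$$d^2(\theta,\theta')=\int_0^{\sqrt2}2\epsilon\,\mathbf 1\{\theta,\theta'\text{ lie in different cells at scale }\epsilon\}\,d\epsilon.$$
Each indicator is a squared Hilbert distance, so there is a map $g$ with $\|g_\theta-g_{\theta'}\|=2d(\theta,\theta')$. The metric $D=\max(D_\infty,2d)$ has entropy at most $\mathcal K(\delta,D_\infty)+H(\delta/2)$. Apply Theorem 2 with the upper sign and $\tau=0$, and then Lemma 2. □

Theorem 1 contains (1). On a cell of $D_\infty$-diameter at most $\epsilon\le1$, (4) and (6) bound the regret by $C\sqrt n\,I(\epsilon,D_\infty)$. The union bound then gives (1) without its last term. For $\epsilon>1$, (1) follows from $R_n\le\mathcal K(\epsilon,D_\infty)+n\epsilon$.

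## 5. Lower Bound.

We now show that $G_n$ cannot be improved, for any entropy function of polynomial order.

THEOREM 4. *Let $H\ge0$ be nonincreasing with $H(\epsilon)\asymp\epsilon^{-\alpha}$ as $\epsilon\to0$, where $0<\alpha<2$. For every $\lambda\in(0,1)$ there is a memoryless family on $[0,1]$, with densities between two positive constants, such that $\mathcal K(\cdot,D_H)\le H$, $\mathcal K(\delta,D_\infty)=O(\delta^{-\alpha})$, and*
$$\liminf_{n\to\infty}R_n/G_n\ge\lambda^2.$$

Proof: Note that $G_n\asymp n^{\alpha/(2+\alpha)}$. Replace $H$ by its largest minorant that is convex as a function of $\epsilon^2$. This minorant is nonnegative and nonincreasing, and it has the same infima in (2).

Let $\epsilon_j=\epsilon_0\lambda^j$. Take a rooted tree whose level $j$ has $2^{\lfloor(H(\epsilon_j)-H(\epsilon_0))/\log2\rfloor}$ nodes, all with the same number of children. Give each node $\omega$ its own Rademacher function $\xi_\omega$ on $[0,1]$. For an infinite path $\theta$ from the root, define
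$$\sqrt{p_\theta}=\sqrt{1-\epsilon_1^2/2}+\sum_{j\ge1}a_j\xi_{\theta(j)},\qquad 2a_j^2=\epsilon_j^2-\epsilon_{j+1}^2.$$
For small $\epsilon_0$ the right side lies in $[\frac12,\frac32]$, and it has unit norm. Two paths whose last common node is at level $j$ have $D_H=\epsilon_{j+1}$ and $D_\infty=O(\epsilon_j)$. This gives both entropy bounds.

For $k,s\ge0$ put
$$\phi(k,s)=k-(\sqrt k-\sqrt s)_+^2=\int_1^\infty\min(k,\beta^2s)\,\frac{d\beta}{\beta^2}.$$
Let $Z_1,\dots,Z_N$ be independent standard normals and $k=\log N$. Their maximum exceeds $\sqrt{2k}$ with probability at most $\frac12$. A change of measure therefore gives
$$\mathbb E\max_{i\le N}e^{\sqrt{2s}Z_i-s}=N\Pr\big(Z_1+\sqrt{2s}\ge\max_{i\ge2}Z_i\big)\ge\frac N2\Pr\big(Z_1\ge\sqrt{2k}-\sqrt{2s}\big)\ge\frac{e^{\phi(k,s)}}{C(1+\sqrt k)}.$$

Put $k_j=H(\epsilon_j)-H(\epsilon_{j-1})$ and $s_j=2na_j^2=\lambda^2n(\epsilon_{j-1}^2-\epsilon_j^2)$. The logarithm of the $j$th branching number is within $\log2$ of $k_j$. In the Gaussian game for $\{2\sqrt{np_\theta}\}$, the likelihood of a path is a product of independent factors of mean one, one for each node. Choose the best child at each of the first $J$ levels, where $J$ is a large multiple of $\log n$. The value $W$ of this game then satisfies
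$$W\ge\sum_{j\le J}\phi(k_j,s_j)-O(\log^2n).$$
We may extend the sum to all $j$, because $\phi(k,s)\le2\sqrt{ks}$ bounds its tail by $O(\sqrt n\,\epsilon_J^{1-\alpha/2})=O(1)$.

By convexity, $k_j/s_j$ is nondecreasing. So for each $\beta$ the minimum below is attained by $k_j$ up to some index and by $\beta^2s_j$ afterwards. The sum telescopes, and
$$\sum_{j\ge1}\min(k_j,\beta^2s_j)\ge\inf_\epsilon\{H(\epsilon)+\lambda^2\beta^2n\epsilon^2\}-H(\epsilon_0).$$
Integrating gives $W\ge\lambda^2G_n-O(\log^2n)$. Theorem 2, with the lower sign and $\tau=0$, transfers this bound to $R_n$. □

It follows that 4 is the best constant in a first order regret bound of the form (6). Indeed, take $H(\epsilon)=\epsilon^{-\alpha}$. With $\kappa$ in place of 4 and $\epsilon=n^{-1/(2+\alpha)}$, that bound equals $(1+\frac{2\kappa}{2-\alpha})n^{\alpha/(2+\alpha)}$. On the other hand, $(2-\alpha)G_n/n^{\alpha/(2+\alpha)}\to8$ as $\alpha\to2$.

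The order $n^{1-1/\alpha}$ of the squared remainder in (4) is also optimal for $1<\alpha<2$. Divide $[0,1]$ into $Mn$ equal bins and put $a=n^{-1/\alpha}$. Take all densities $(1+a\mathbf 1_E)/(1+a/M)$, where $E$ is a union of $n$ bins. Then $\mathcal K(\delta,D_\infty)\le\log(eM)\,\delta^{-\alpha}$. Every sequence lies in some $E$, so $R_n=n\log\frac{1+a}{1+a/M}\ge na/4$ for $M\ge4$. The Hellinger diameter is at most $a/\sqrt{2M}$, so (6) gives $G_n\le3na\sqrt{\log(eM)/M}$. For a large constant $M$ we obtain $\sqrt{R_n}-\sqrt{G_n}\ge\frac14\sqrt{n^{1-1/\alpha}}$.

## 6. Example: Binary Experts with Infinite Memory.

Let $Y=\{0,1\}$, and read the past backwards as a binary fraction $x_t=\sum_{j=1}^{t-1}y_{t-j}2^{-j}$. For $L>0$, let $\mathcal F$ be the set of $L$-Lipschitz functions from $[0,1]$ to $[-1,1]$. Expert $f\in\mathcal F$ gives the symbol 1 probability $\sigma(f(x_t))$, where $\sigma(z)=1/(1+e^{-z})$. We show that
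$$R_n\sim\tfrac12(L^2n)^{1/3}. \tag{10}$$
The family has fading memory, and the classical entropy bound for Lipschitz functions gives $\alpha=1$. By Theorem 3 it suffices to evaluate $\mathcal W(B_n)$.

Let $\mathbb K\subset L_2[0,1]$ consist of the 1-Lipschitz functions vanishing at 0. Its intrinsic volumes are $V_k=\pi^{k/2}/\Gamma(\frac32k+1)$ [14, Theorem 1.4]. For convex bodies, $e^{\mathcal W(B)}=\sum_k(2\pi)^{-k/2}V_k(B)$ [7, Theorem 1.1]. This identity passes to $\mathbb K$ by taking suprema over finite dimensional convex subsets. Stirling's formula gives
$$\mathcal W(r\mathbb K)=\log\sum_{k\ge0}\frac{(r/\sqrt2)^k}{\Gamma(\frac32k+1)}\sim(r^2/2)^{1/3}\qquad(r\to\infty).$$
With $s=\sqrt n/2$, the claim (10) is thus $\mathcal W(B_n)\sim\mathcal W(sL\mathbb K)$.

By Lemmas 1(d) and 2, the following perturbations of the elements of a set $B$ change $\sqrt{\mathcal W(sB)}$ by at most a power of $\log n$, and we call them *negligible*:

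- adding vectors from a bounded set whose dimension is at most a power of $\log n$;
- adding vectors from a set of radius $O(1/n)$ and entropy $O(1/\delta)$.

Cover $\mathcal F$ by $e^{O(m^2)}$ supremum norm balls of radius $m^{-2}$. On the ball around $f_0$, the law of $y^m$ in (9) is within a factor $1+o(1)$ of its law under $f_0$. Hence the squared distances in $B_n$ are, uniformly,
$$(1+o(1))\,n\int\sigma'(f_0(x))\,(f(x)-\tilde f(x))^2\,d\mu(x), \tag{11}$$
where $\mu$ is the average of the laws of $x_1,\dots,x_m$ under $f_0$. Note that $\sigma'\le\sigma'(0)=\frac14$.

*Upper bound.* We show that no design $\mu$ is asymptotically worse than the uniform one. Let $Q$ be the quantile function of $\mu$ on $(0,1]$, extended by $Q(z+1)=Q(z)+1$. Extend each $f$ by $f(x+1)=f(x)+f(1)-f(0)$. For $0\le j<n$, put
$$E_j=\{f(Q(\cdot+j/n)):f\in\mathcal F\}\subset L_2[0,1].$$
The set $E_0$ is isometric to $\mathcal F\subset L_2(\mu)$. Each $E_j$ is a cyclic shift of $E_0$, perturbed by bounded multiples of one indicator function. By Lemma 1(c), it suffices to bound $\mathcal W(s\bar E)$ for $\bar E=\frac1n\sum_jE_j$.

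Every $\varphi\in\bar E$ satisfies $|\varphi(z)-\varphi(z')|\le L|\bar Q(z)-\bar Q(z')|$. Here $\bar Q=\frac1n\sum_jQ(\cdot+j/n)$ is nondecreasing, and $\bar Q(z+1/n)=\bar Q(z)+1/n$. So $\bar E$ has supremum norm entropy $O(1/\delta)$. Each $\varphi$ is within $L/n$ of its linear interpolant at the multiples of $1/n$, which is $L$-Lipschitz. Up to negligible perturbations, $\bar E$ is therefore contained in $L\mathbb K$.

*Lower bound.* Let $\mathcal F_0$ be the ball around $f_0=0$, viewed first in $L_2[0,1]$. Cut $[0,1]$ into $l=\lceil2Lm^2\rceil$ equal intervals. Given $f_1,\dots,f_l\in\mathbb K$, choose signs so that all partial sums of the $\pm f_j(1)$ lie in $[-1,1]$. Joining the rescaled pieces $\pm(L/l)f_j$ continuously, starting from 0, gives a member of $\mathcal F_0$.

Thus $(Ll^{-3/2}\mathbb K)^l$ is covered by $2^l$ isometric copies of a set obtained from $\mathcal F_0$ by subtracting step functions, which is a negligible perturbation. Hence
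$$\mathcal W(s\mathcal F_0)\ge(1-o(1))\,l\,\mathcal W(sLl^{-3/2}\mathbb K)\sim\mathcal W(sL\mathbb K).$$
Passing to a maximal $1/n$-separated subset of $\mathcal F_0$ is also negligible. Under $f_0=0$, the point $x_t$ is uniform on a grid of mesh $2^{1-t}$. For $t\ge3\log_2n$, the mean of $(f-\tilde f)^2(x_t)$ is therefore within $O(n^{-3})$ of $\|f-\tilde f\|_2^2$. On the separated subset, (11) is then at least $(1-o(1))s^2\|f-\tilde f\|_2^2$. Lemma 1 completes the proof of (10).

One case remains open. We do not know whether (5) holds, with the same leading constant, for experts that have neither fading memory nor nested partitions.

## 7. Appendix.

Proof of Lemma 3: Put $F_{\{i\}}(x)=x_i$ at level $l$. For $B\in\Pi_k$, $k<l$, define
$$F_B=\frac1{\beta_k}\log\sum_{B'\in\Pi_{k+1},\,B'\subset B}e^{\beta_kF_{B'}}.$$
Let $F$ be the function at the root, and $\Phi=e^F$. Then $\max x\le F(x)\le\max x+\Lambda$ and $F(x+c\mathbf 1)=F(x)+c$. The conditional probabilities $\pi(B'|B)=e^{\beta_k(F_{B'}-F_B)}$ define a probability $\pi=\pi_x$ on $\Theta$.

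For a Hilbert valued $v$, write $\partial_vf=\sum_i(\partial_if)v_i$ and $\partial_v^2f=\sum_{i,j}(\partial_i\partial_jf)\langle v_i,v_j\rangle$. Let $v_B=\mathbb E_\pi[v|B]$. Differentiating the recursion gives
$$\partial_vF_B=v_B,\qquad\partial_v^2F_B=\sum_{B'}\pi(B'|B)\big(\partial_v^2F_{B'}+\beta_k\|v_{B'}-v_B\|^2\big). \tag{12}$$
The mean conditional variance of $v$ given $\Pi_k$ is
$$\Sigma_k=\frac12\sum_{B\in\Pi_k}\sum_{i,j\in B}\frac{\pi_i\pi_j}{\pi(B)}\|v_i-v_j\|^2.$$
By (12), $\partial_v^2F=\sum_k\beta_k(\Sigma_k-\Sigma_{k+1})$. With $\beta_{-1}=1$, this reads
$$\partial_v^2F=\Sigma_0+Q(v),\qquad Q(v)=\sum_{k<l}(\beta_k-\beta_{k-1})\Sigma_k\ \ge\ \Sigma_0. \tag{13}$$
Define the $w_{ij}$ by $\Psi_v=\frac12\Phi\,Q(v)$. Each is a combination, with constant nonnegative coefficients, of functions $e^\psi$ with
$$\psi=F+\log\pi_i+\log\pi_j-\log\pi(B).$$

*Stability of the weights.* Call $v$ *admissible* if it satisfies the diameter condition of the lemma and $\max_i\|v_i\|\le4\epsilon_0$. For such $v$ and $B\in\Pi_k$, (12) gives $0\le\partial_v^2F_B\le16\eta\epsilon_k$. Hence
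$$\|\partial_v\log\pi(B'|B)\|\le4\beta_k\epsilon_k,\qquad|\partial_v^2\log\pi(B'|B)|\le16\eta\beta_k\epsilon_k.$$
Sum along branches of the tree and use $\epsilon_0\le\eta/2$. For $F$ and for every $\psi$ as above, at every $x$,
$$\|\partial_vF\|=O(\eta),\qquad\|\partial_v\psi\|=O(\eta),\qquad\partial_v^2\psi=O(\eta). \tag{14}$$

*A round of the original game.* Fix $x,u,y$. Put $c=\sum_i\pi_i\log p_i(y|u)$ and $z_i=\log p_i(y|u)-c$. The scalar map $z$ is admissible and has $\pi$-mean zero. By (13) and (14), $\partial_z^2F$ changes by a factor $e^{O(\eta)}$ along the segment from $x$ to $x+z$. Also $0\le F(x+z)-F(x)\le\eta$. Taylor's formula gives
$$\frac{\Phi(x+z)}{\Phi(x)}=1+\tfrac12(\Sigma_0+Q(z))(1+O(\eta)),\qquad\sum_i\pi_ie^{z_i}=1+\tfrac12\Sigma_0(1+O(\eta)),$$
where $\Sigma_0$ is now the variance of $z$. Subtract, use $\Sigma_0\le Q(z)$, and multiply by $e^c$. Since $e^c(z_i-z_j)^2=(1+O(\eta))(h_i^u(y)-h_j^u(y))^2$, we find
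$$\frac{\Phi(x+(\log p_i(y|u))_i)}{\Phi(x)}-\sum_i\pi_ip_i(y|u)=\tfrac12Q(h^u(y))(1+O(\eta)).$$
Integration over $y$ proves the first relation.

For the third, fix any $i_0\in\Theta$. By (14),
$$e^{\psi(x+z+c\mathbf 1)}=e^{c+O(\eta)}e^{\psi(x)}=p_{i_0}(y|u)\,e^{O(\eta)}e^{\psi(x)}.$$
Again integrate over $y$.

*A round of the Gaussian game.* If $f(x+c\mathbf 1)=e^cf(x)$, a Gaussian change of measure shows that $P_vf$ is unchanged when all $v_i$ are translated by the same vector. So we may assume that $v$ is admissible. As $\epsilon_0\le\frac18$, the scalar map $i\mapsto\|v_i\|^2$ is then admissible too.

Let $\mathcal L=\frac12(\partial_v^2-\partial_{\|v\|^2})$. The functions $\Phi$ and $e^\psi$ are smooth, with derivatives of at most exponential growth. They therefore satisfy $\frac d{dt}P_{\sqrt t\,v}f=P_{\sqrt t\,v}\mathcal Lf$. By (13), $\mathcal L\Phi=\Psi_v$, and by (14), $|\mathcal L\Psi_v|\le C\eta\Psi_v$. Gronwall's inequality gives $P_{\sqrt t\,v}\Psi_v=e^{O(\eta)}\Psi_v$ for $t\le1$. Hence
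$$P_v\Phi-\Phi=\int_0^1P_{\sqrt t\,v}\Psi_v\,dt=(1+O(\eta))\Psi_v.\qquad\square$$
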